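# Optimal-Weight Storage Allocation in Quasi-Polynomial Time: A Resource Augmentation Threshold at 5/4

Claude

*Autonomous unpublished manuscript*

**Abstract** In the storage allocation problem (SAP) we are given a path with edge capacities and a set of tasks, each with a subpath, a demand and a weight. We seek a heaviest set of tasks that can be drawn as disjoint rectangles under the capacity profile. We ask by what factor the capacities must be enlarged so that an efficient algorithm can collect the *full* optimal weight of the original instance. For every constant $\varepsilon>0$ and arbitrary capacities, demands and weights, we give a quasi-polynomial time algorithm that needs a factor of $\frac54+\varepsilon$. We also prove that the problem is NP-hard for every constant factor below $\frac54$. Thus the threshold for quasi-polynomial time is $\frac54$, unless all of NP can be solved in such time. Bar-Yehuda, Beder and Rawitz asked for an algorithm that packs all tasks while scaling a non-uniform capacity vector as little as possible. For this problem we obtain a quasi-polynomial time $(\frac54+\varepsilon)$-approximation algorithm, and we show that achieving a ratio of $1.02$ is NP-hard. Both hardness results use capacities of exponential range.

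**Keywords** Approximation algorithms · Hardness of approximation · Rectangle packing · Resource augmentation · Storage allocation

## 1 Introduction

An instance of the STORAGE ALLOCATION PROBLEM (SAP) is given by a path with edge set $E=\{1,\dots,m\}$, a capacity $c_e$ for each edge, and a set $J$ of $n$ tasks. Task $j$ has a subpath $I_j\subseteq E$, a demand $d_j$ and a weight $w_j$. A solution selects a set $S\subseteq J$ and gives each $j\in S$ a height $h(j)\ge 0$. We call it *$\rho$-feasible* if

1. $h(j)+d_j\le\rho\, c_e$ for all $j\in S$ and $e\in I_j$, and
2. the rectangles $I_j\times[h(j),h(j)+d_j)$, $j\in S$, are pairwise disjoint.

A *feasible* solution is a $1$-feasible one, and $\mathrm{OPT}$ is the maximum weight of a feasible solution.

The edges may be viewed as time slots, and the vertical axis as a resource, such as memory or spectrum, of which each task needs a fixed contiguous part. In such applications it is often better to provide more of the resource than to turn a task away. Bar-Yehuda, Beder and Rawitz [6] ended their paper on SAP by asking for an algorithm for the following problem, which we call NON-UNIFORM DSA: find the least $\rho$ for which some $\rho$-feasible solution contains all tasks. They had small tasks in mind first, but we place no restriction on the demands. With uniform capacities this is the DYNAMIC STORAGE ALLOCATION problem (DSA).

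We study a question that contains theirs. For which $\rho$ can one efficiently compute a $\rho$-feasible solution of weight at least $\mathrm{OPT}$?

### 1.1 Related Work

For SAP with uniform capacities, Bar-Noy et al. [4] obtained ratio $7$, and Bar-Yehuda et al. [5] obtained ratio $2+\varepsilon$ with a randomized algorithm. The first constant ratio for arbitrary capacities, $9+\varepsilon$, is from [6]. Mömke and Wiese [15] improved it to $2+\varepsilon$. They later obtained $\frac{63}{32}+\varepsilon$ for uniform capacities, and $1.997+\varepsilon$ in quasi-polynomial time for quasi-polynomially bounded capacities [16].

The results closest to ours are also from [16]. When capacities may be enlarged by a factor of $1+\varepsilon$, that paper achieves ratio $\frac32+\varepsilon$ in polynomial time and $1+\varepsilon$ in quasi-polynomial time. As in [6, 8], distant capacity scales are separated by discarding tasks. Such algorithms do not reach weight $\mathrm{OPT}$, and they give no guarantee for NON-UNIFORM DSA.

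DSA is strongly NP-hard [11, Problem SR2]. Gergov [12] showed that three times the maximum load always suffices. Buchsbaum et al. [9] showed that little more than the load suffices when demands are small. They also gave a $(2+\varepsilon)$-approximation algorithm, which is the best published ratio known to us. Kar et al. [14] studied the related problem of packing all tasks into few copies of the profile.

If contiguity is not required, SAP becomes the UNSPLITTABLE FLOW PROBLEM ON PATHS. A long line of work on that problem, including [1, 3, 8], led to a PTAS [13].

### 1.2 Our Contribution

We show that weight $\mathrm{OPT}$ can be reached in quasi-polynomial time when $\rho>\frac54$, and that reaching it is NP-hard when $\rho<\frac54$. In view of [16], the last $\varepsilon$ fraction of the weight costs an extra quarter of the capacity. For NON-UNIFORM DSA we obtain ratio $\frac54+\varepsilon$ in quasi-polynomial time, and we rule out a PTAS unless $\mathrm{P}=\mathrm{NP}$.

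The difficulty comes from tasks whose demand is far below the capacities on their path. Such a task may fit in a narrow gap at any one of many scales, and so it links distant parts of the instance. The gaps can be sealed by two stacks of geometrically growing tasks that enter from opposite sides and are staggered like bricks. Our lower bound uses the fact that such a wall withstands any augmentation below $\frac54$.

For the upper bound we prove that these walls are the only real obstacle. With augmentation $\frac54+\varepsilon$, any solution can be rearranged, without losing a task, so that it has a system of empty horizontal *channels* at every scale. The channels determine the height of each task up to a constant factor. They also provide room for the tasks that are displaced by rounding. A dynamic program then finds the channels together with the solution.

Several ingredients come from earlier work. Charging tasks to the two ends of an interval is in the spirit of [6, Observation 1]. The recurrence in Lemma 2 is of a kind familiar from doubling strategies [10]. Solutions made of few boxes per edge appear in [16]. The grouping in Lemma 6 follows the linear grouping of [3] in its two-sided form (see [2]), and recursing on bottleneck edges follows [1, 8]. The channel construction and the reductions are new, as far as we know.

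### 1.3 Paper Organization

Section 2 introduces notation and the lemma from which the constant $\frac54$ arises. Section 3 states the results. Channels are constructed in Sect. 4, tasks are grouped into boxes in Sect. 5, and the algorithm is given in Sect. 6. Section 7 contains the lower bounds, and Sect. 8 lists open problems.

## 2 Preliminaries

Capacities and demands are positive integers, weights are non-negative integers, and $N$ is the length of the input in bits. We fix $\varepsilon\le\frac1{100}$ such that $1/\varepsilon$ is an integer. Constants hidden by asymptotic notation may depend on $\varepsilon$.

An *interval* is a nonempty set of consecutive edges, and its *ends* are its first and last edges. An *item* $o$ is a rectangle $I(o)\times[h(o),t(o))$, where $I(o)$ is an interval. It has *bottom* $h(o)$, *top* $t(o)$ and *size* $t(o)-h(o)$. The item *uses* the edges of $I(o)$. It *meets* an interval $H$ if $I(o)\cap H\neq\emptyset$, and it *lies within* $H$ if $I(o)\subseteq H$. Lying within another item means lying within its interval. The *load* of a set of items is the maximum over all edges of the total size of the items that use the edge.

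A *packing* is a set of pairwise disjoint items. We write $o\to o'$ if $o$ and $o'$ share an edge and $t(o)\le h(o')$. A *chain* is a sequence $o_1\to\dots\to o_k$ with $k\ge1$. Its *span* is the interval $\bigcup_i I(o_i)$. A *shift* is a function $\sigma\ge0$ on the items such that $o\to o'$ implies $\sigma(o)\le\sigma(o')$. The following is immediate.

**Observation 1** *Raising each item $o$ by $\sigma(o)$, for a shift $\sigma$, gives a packing with the same relation $\to$. A sum of shifts is a shift. If a set $V$ of items is closed under $\to$ and $g\ge0$ is non-decreasing, then the function that equals $g(t(o))$ on $V$ and $0$ elsewhere is a shift.*

The *core* of $o$ is the possibly empty open range $\big(h(o)+(\frac14+\varepsilon)t(o),\;t(o)\big)$.

**Lemma 2** *Consider a packing, an interval $H$ and a height $z_0>0$. Suppose that no item within $H$ has a core that intersects $[z_0,4^{1/\varepsilon}z_0]$. Then some height in this range belongs to the core of no item that meets $H$.*

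*Proof* Suppose otherwise. For $k=0,\dots,1/\varepsilon$, choose an item $o_{k+1}$ that meets $H$ and has $z_k$ in its core, and set $z_{k+1}=t(o_{k+1})$. The ratio $q_k=z_{k+1}/z_k$ is in $(1,4)$, so these choices are possible.

No chosen item lies within $H$, so each uses an end of $H$. Consecutive items overlap vertically, so they use different ends. Hence $o_{k-1}$ and $o_{k+1}$ share an end, and $h(o_{k+1})\ge z_{k-1}$. For $k\ge2$ we get $z_{k-1}+(\frac14+\varepsilon)z_{k+1}<z_k$, and therefore

$$1>\frac1{q_{k-1}}+\Big(\frac14+\varepsilon\Big)q_k\ \ge\ \sqrt{(1+4\varepsilon)\,q_k/q_{k-1}}\ .$$

It follows that $q_{1/\varepsilon}<4/(1+4\varepsilon)^{1/\varepsilon-1}\le 4/(5-4\varepsilon)<1$, a contradiction. □

## 3 Statement of Results

Our main result consists of the following two theorems.

**Theorem 1** *For every constant $\varepsilon>0$ there is a deterministic algorithm with running time $N^{O(\log^4N)}$ that, given a SAP instance, computes a $(\frac54+\varepsilon)$-feasible solution of weight at least $\mathrm{OPT}$.*

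**Theorem 2** *Let $1\le\rho<\frac54$ be a constant. Given a SAP instance and a number $w^*$, it is NP-hard to distinguish the case $\mathrm{OPT}\ge w^*$ from the case in which every $\rho$-feasible solution has weight less than $w^*$.*

Theorem 1 is proved in Sects. 4–6 and Theorem 2 in Sect. 7. For the problem posed in [6] we have two further results.

**Theorem 3** *For every constant $\varepsilon>0$, NON-UNIFORM DSA has a $(\frac54+\varepsilon)$-approximation algorithm with running time $N^{O(\log^4N)}$.*

*Proof* The optimum $\rho^*$ is between $1/\max_e c_e$ and $\sum_jd_j$. Try the $O(N)$ powers $\rho$ of $1+\varepsilon$ that cover this range, in increasing order. For each, apply Theorem 1 with unit weights and capacities $\rho c$, after clearing denominators. Stop when all tasks are packed. This happens at the latest for the first $\rho\ge\rho^*$. The ratio is at most $(1+\varepsilon)(\frac54+\varepsilon)$, and it remains to rescale $\varepsilon$. □

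**Theorem 4** *It is NP-hard to distinguish instances of NON-UNIFORM DSA with optimum at most $1$ from instances with optimum greater than $1.02$.*

Theorem 4 is also proved in Sect. 7. In both reductions the capacity profile is unimodal, and the capacities have exponential range.

## 4 Opening Channels

In this section we prove the following structure theorem.

**Theorem 5** *There is an integer $K$, depending only on $\varepsilon$, with the following property. Let $L$ be the least integer with $K^L\ge2\max_ec_e$, and let $(S,h)$ be feasible. Then there are families $\mathcal H_0,\dots,\mathcal H_L$ of intervals and a packing that consists of the tasks of $S$ and, for each $i$ and $H\in\mathcal H_i$, one extra item with interval $H$ and size $K^{i-1}$, called a spare of level $i$, such that:*

(a) *Every item that uses an edge $e$ has top at most $(\frac54+50\varepsilon)c_e$.*

(b) *Every member of $\mathcal H_{i+1}$ is contained in a member of $\mathcal H_i$, and every task of $S$ lies within a member of $\mathcal H_0$. The level of a task is the largest $i$ such that it lies within a member of $\mathcal H_i$.*

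(c) *All tasks and spares of level $i$ are located between the heights $K^{i-2}$ and $K^{i+3}$.*

(d) *If all capacities on an interval $T$ are at least $K^i$, then there is a set $Q$ of at most $K$ edges such that every subinterval of $T$ that avoids $Q$ is contained in a member of $\mathcal H_i$.*

Within this section, hidden constants do not depend on $K$. We take $K$ so large that $\varepsilon^2\sqrt K\ge3$ and that each quantity of the form $(\log K)^{O(1)}$ that occurs below is at most $\varepsilon K^{1/4}$.

### 4.1 Rounds

First raise every task by $\varepsilon$ times its top. Then perform rounds $i=L,L-1,\dots,0$. In round $i$ we write

$$Y=K^i,\qquad W=Y/K^{1/4},\qquad Z=Y/K^{1/2}.$$

A round applies shifts, and it turns some empty rectangles into new items called *containers*. There are two kinds of containers, *channels* and *shelves*. A task that is put in a container ceases to be an item, and from then on it moves with the container. The other tasks are *free*. The family $\mathcal H_i$ consists of the intervals of the channels opened in round $i$.

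The following invariants hold at the start of each round. They clearly hold for $i=L$.

(I1) Every item satisfies $h(o)\ge\varepsilon t(o)/2$.

(I2) Every container has top at least $Y$.

(I3) No free task with top at most $Y$ lies within an item with top at least $2KY$.

An item is *high* if it is present at the start of the round and its top is then at least $Y$. The purpose of the round is to make every high item lie within a new channel. It has four steps.

### 4.2 Step 1: Channels Along Chains

The first step opens channels at a small cost, everywhere except at a sparse set of edges.

Call an item *active* if $Z\le t(o)\le K^2Y$, and *giant* if $t(o)>K^2Y$. For an edge $x$, let $D(x)$ be the union of $\{x\}$ and the spans of all chains of active items whose first item uses $x$. This is an interval. Let $\mathcal D$ consist of all the intervals $D(x)$ and the intervals of all giant items.

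From the inclusion-maximal members of $\mathcal D$ choose a minimal subfamily that covers $E$, and call its members *zones*. By minimality, an edge belongs to at most two zones, and a zone intersects at most two others. By maximality, a zone that intersects a member of $\mathcal D$ contains one of its ends. Hence every member of $\mathcal D$ intersects at most four zones.

For each zone of the form $D(x)$, fix one such $x$ and call it a *source*. Let $U$ be the set of items on chains of active items whose first item uses a source. Define

$$f(e)=\min\{h(o):o\in U,\ e\in I(o)\},$$

where $\min\emptyset=\infty$. By (I1), the finite values of $f$ are in $[\varepsilon Z/2,K^2Y]$. Let $\bar f(e)$ be $f(e)$ rounded down to an integer power of $1+\varepsilon$, with $\infty$ left unchanged. A *breakpoint* is an end of a zone, or an edge on which $\bar f$ differs from its value on a neighboring edge.

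Raise each $o\in U$ by $3\varepsilon t(o)$ and each giant item by $3\varepsilon K^2Y$. By Observation 1 this is a shift.

Let $H$ be a maximal interval without breakpoints on which $\bar f$ has a finite value $y$. Consider an item that uses some $e\in H$. If it is giant or in $U$, its bottom was at least $y$ and is now at least $(1+3\varepsilon)y$. Otherwise it is below the item that attains $f(e)$. In that case it has not moved, and its top is less than $(1+\varepsilon)y$. So

$$H\times[(1+\varepsilon)y,\,(1+3\varepsilon)y)$$

is empty, and we make it a channel. We do this for every such $H$.

**Lemma 3** *There is an integer $B=O(\log^2K)$ such that after Step 1:*

(i) *Every interval without breakpoints is contained in the interval of a new channel, or in that of a high item that uses a breakpoint.*

(ii) *A high item uses at most $B$ breakpoints. The span of a chain whose tops are in $[2Z,K^2Y]$ contains at most $B$ breakpoints.*

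*Proof* An interval without breakpoints is contained in a zone with more than one edge. If this zone has the form $D(x)$, then $f$ is finite on it, and a new channel covers the interval. Otherwise the zone is the interval of a giant item, whose ends are breakpoints. This proves (i).

For (ii), fix $y$ and an edge $e$ with $f(e)<y$. The item that attains $f(e)$ is the last item of a chain in $U$ that starts at a source, and $f<y$ on the whole span of this chain. Thus every maximal interval of $\{e:f(e)<y\}$ contains a source. A zone contains at most three sources, so only $O(1)$ of these intervals have an end in the zone or next to it. There are $O(\log K)$ relevant powers $y$ of $1+\varepsilon$. Hence every zone, and therefore every member of $\mathcal D$, contains $O(\log K)$ breakpoints. In particular this bounds the number of breakpoints used by a high item.

The top of a new channel is at least $1+\varepsilon$ times its bottom. So a chain as in (ii) contains $O(\log K)$ new channels, and they use no breakpoints. Deleting them leaves $O(\log K)$ chains that consisted of active items before the shift. The span of each is contained in a member of $\mathcal D$. □

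### 4.3 Step 2: Clearing the Targets

We still need channels for the high items that use breakpoints. The second step prepares these items for Lemma 2.

Call a free task *bulky* if, after Step 1, its top is in $[2Z,W]$ and its size exceeds a quarter of its top. Each edge is used by $O(\log K)$ bulky tasks.

For a breakpoint $p$, let $\mathcal O_p$ be the set of high items that use $p$. If $\mathcal O_p\ne\emptyset$, choose from it an item that extends furthest to the left and one that extends furthest to the right. In addition, for each bulky task that uses $p$ and lies within some item of $\mathcal O_p$, choose one such item. *Mark* those chosen items within which some bulky task lies.

By (I3), the tops of marked items are in $[Y,K^2Y]$. Each breakpoint accounts for $O(\log K)$ marked items, and all of them use it. By Lemma 3(ii), a chain therefore contains $O(\log^3K)$ marked items.

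Raise every item $o$ by $W$ times the maximum number of marked items, other than $o$, on a chain that ends in $o$. This is a shift. It creates an empty rectangle of size $W$ directly above each marked item, with the same interval. These rectangles are pairwise disjoint, and we make them shelves. Put every free task that has top at most $W$ and lies within a marked item in the shelf of one such item, using its current height as its offset in the shelf.

In this step items with top at most $Y$ are not raised. No item rises by more than $\varepsilon Y-W$.

**Lemma 4** *After Step 2, each breakpoint $p$ has $O(\log K)$ intervals, called its targets, such that every item of $\mathcal O_p$ lies within one of them. Each target is a union of intervals of items of $\mathcal O_p$ and contains at most $2B$ breakpoints. No free bulky task lies within a target.*

*Proof* Consider the left ends of the bulky tasks that use $p$. Group the items of $\mathcal O_p$ according to which of these edges they use. There are $O(\log K)$ groups, and the targets are the unions of their intervals. Each target is the union of two of these intervals, which bounds its number of breakpoints.

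Suppose that a bulky task $v$ lies within a target. If $v$ does not use $p$, it lies within one of the two extreme items of $\mathcal O_p$. If $v$ uses $p$, then all items of the group use the left end of $v$ and one of them uses its right end, so $v$ lies within that item. In both cases $v$ lies within a marked item, and it is no longer free. □

### 4.4 Step 3: Cutting Through Walls

Different targets may need channels at different heights, and a shift made for one target may spread along chains and spoil another. We first limit this interference. All positions below refer to the packing after Step 2.

Call a chain *low* if its tops are in $[2Z,Y]$. A low chain was already present after Step 1, so its span contains at most $B$ breakpoints. Split the breakpoints, from left to right, into numbered *batches* of $5B$ each (the last may be smaller). A target belongs to the batch of its breakpoint, so a batch has $O(\log^3K)$ targets. By Lemmas 3 and 4:

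($*$) Two targets of distinct batches of the same parity are disjoint, and the span of a low chain cannot intersect both.

Let $\gamma=\frac14+4\varepsilon$ and $A=2\cdot4^{1/\varepsilon}$, and define $\theta_a=2Z(8A/\varepsilon)^a$ for $a\ge1$. Then

$$\sum_{a'<a}2A\theta_{a'}\le\varepsilon\theta_a/2. \tag{1}$$

The *candidates* of index $a$ are the numbers $\theta_a(1+\varepsilon)^r\le A\theta_a$, where $r=0,1,\dots$. Their number $M$ depends only on $\varepsilon$. A height $\theta$ is *good* for a target $H$ if every item $o$ that meets $H$ and has $t(o)>\theta$ satisfies $h(o)+\gamma t(o)\ge(1+\varepsilon)\theta$.

If $\theta_{a+1}\le W$, then every target $H$ has a good candidate of index $a$. To see this, consider an item whose core intersects $[\theta_a,4^{1/\varepsilon}\theta_a]$. Its top is in $[2Z,W]$, and its size exceeds a quarter of its top. The only containers with top at most $W$ are channels of Step 1, and their cores are empty. So the item is a free bulky task, and it does not lie within $H$. Let $z$ be the height given by Lemma 2. Every item that meets $H$ and has $t(o)>z$ satisfies $h(o)+\gamma t(o)\ge(1+3\varepsilon)z\ge(1+\varepsilon)^2z$. Hence the least candidate that is at least $z$ is good.

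Each batch now goes through the indices $a\le2R$ of its own parity. For each index it selects a candidate that is good for at least a $1/M$ fraction of its unserved targets. We say that these targets are *served* at that index and height. Some $R=O(\log\log K)$ suffices to serve all targets. Let $a^*=2R+1$. Since $(8A/\varepsilon)^{a^*}=(\log K)^{O(1)}$, we have $\theta_{a^*}\le W/3$, as was needed above.

The index $a^*$ is used for part (d) of the theorem. Call an edge $e$ *deep* if $c_e\ge Y$ and every low chain whose first item uses $e$ has only edges of capacity at least $Y$ in its span. We regard each maximal interval of deep edges as served at index $a^*$ and height $\theta_{a^*}$.

A *seed* of index $a$ is an item that meets an interval served at index $a$ and whose top exceeds the height at which that interval is served. Let $V_a$ be the set of items on chains that start with a seed of index $a$. Define $\sigma_a=0$ outside $V_a$, and for $o\in V_a$ let

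$$\sigma_a(o)=\begin{cases}\min\{\gamma t(o),\,2A\theta_a\}&a<a^*,\\ 2\theta_{a^*}&a=a^*.\end{cases}$$

Apply the shift $\sum_a\sigma_a$. By (1), no item rises by more than $3\theta_{a^*}\le\varepsilon Y$.

**Lemma 5** *If $H$ is served at height $\theta$, then $H\times[(1+\frac\varepsilon2)\theta,(1+\varepsilon)\theta)$ is empty after the shift.*

*Proof* Let $a$ be the index at which $H$ is served, and let $o$ meet $H$. If $t(o)>\theta$, then $o$ is a seed, and $h(o)+\sigma_a(o)\ge(1+\varepsilon)\theta$.

Suppose that $t(o)\le\theta$. Then $o\notin V_{a'}$ for $a'>a$, because $\theta<\theta_{a'}$. We claim that $o\notin V_a$ as well. This is clear for $a=a^*$. For $a<a^*$, the seeds that come from the batch of $H$ have tops above $\theta$. A chain that leads to $o$ from a seed of another batch would be low, contrary to ($*$). By (1), $o$ rises by at most $\varepsilon\theta/2$. □

Rectangles from Lemma 5 that have different indices are vertically disjoint. Overlapping rectangles of the same index come from the same batch, so they have the same vertical range, and we merge them. We make the resulting rectangles channels.

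### 4.5 Step 4: Filling the Channels

Every channel of the round has size at least $2\varepsilon^2Z/3\ge2Y/K$ and bottom at least $Y/K$. Take every free task that has top at most $Y/K$ and lies within a channel of the round. Put it in one such channel, using its current height as its offset. In each channel, the part between the offsets $Y/K$ and $2Y/K$ remains empty from now on. It provides the spare.

*Proof of Theorem 5* By Lemmas 3(i), 4 and 5, every high item and every interval without breakpoints is covered by a single channel of the round. The same then holds for every new shelf.

Invariants (I1) and (I2) are clearly maintained. In a round, an item rises by at most $3\varepsilon\min\{t(o),K^2Y\}+2\varepsilon Y$. So an item whose top is at least $2Y$ at the end of the round is high or new, and it lies within a channel of the round. Step 4 therefore establishes (I3) for the next round.

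*Part (b).* By (I2), the channels of round $i+1$ are high in round $i$. In round $0$ all items that are present at the start are high.

*Part (c).* A task of level $i$ lies within no channel of an earlier round. Hence, at the start of round $i$, it is free and its top is less than $2K^{i+1}$. At the end of the round it is either in a new container, or free with top above $K^{i-1}$. In the latter case it stays free, and by (I1) its bottom is at least $K^{i-2}$. The new containers are located between $K^{i-1}$ and $2K^{i+2}$. All later rounds together raise an item by at most $K^{i+1}$.

*Part (d).* Let $Q$ consist of the first $B+1$ and the last $B+1$ breakpoints of round $i$ in $T$, or of all of them if there are fewer than $2B+2$. A subinterval of $T$ that avoids $Q$ either has no breakpoints or is located between these two groups. In the second case all its edges are deep, since the span of a low chain cannot contain a whole group. In both cases a channel covers it.

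*Part (a).* Fix an edge $e$. At any moment, let $\mu$ be the maximum of $c_e$ and of all tops attained so far on $e$, and let $\mu^*$ be its final value. Before the first round, $\mu\le(1+\varepsilon)c_e$. A round that starts with $\mu<Z$ does not change $\mu$.

In any other round, Step 1 adds at most $3\varepsilon\min\{\mu^*,K^2Y\}$, since its channels are opened below existing items. At most three of these rounds have $K^2Y>\mu^*$, so these additions total at most $15\varepsilon\mu^*$.

If $\mu\ge Y$ after Step 1, then Steps 2 and 3 add at most $2\varepsilon Y$. These additions total at most $4\varepsilon\mu^*$.

The remaining case is $Z\le\mu<Y$ after Step 1, and it occurs in at most one round. In this case $c_e<Y$ and no high item uses $e$. So Steps 2 and 3 open no container on $e$, and neither Step 2 nor $\sigma_{a^*}$ raises an item on $e$. By (1), the other shifts raise an item $o$ by at most $(\gamma+\varepsilon/2)t(o)$. Altogether,

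$$\mu^*\le\Big(\frac54+\frac{9\varepsilon}2\Big)\big((1+\varepsilon)c_e+19\varepsilon\mu^*\big),$$

which gives $\mu^*\le(\frac54+50\varepsilon)c_e$. □

## 5 Grouping Tasks into Boxes

From now on $K$ is a constant. Fix an optimal solution with task set $S$, together with the families and the packing given by Theorem 5. In this section we replace the tasks by boxes, so that each edge is used by few boxes of each level.

The *anchor* of a task $j$ is the edge of $I_j$ that is divisible by the highest power of $2$. Between two integers of equal $2$-adic valuation there is one of higher valuation. So the anchor is unique, and the tasks that use a given edge have at most $1+\log_2m$ distinct anchors.

Let $\delta_i=K^i/(CN^2)$, where $C$ is a sufficiently large integer constant.

**Definition 1** A *box* of level $i\in\{0,\dots,L\}$ is an item with a designated edge, its *anchor*, in its interval. Its bottom and top are multiples of $\delta_i$ in $[K^{i-3},K^{i+4}]$, and its top is at most $(\frac54+60\varepsilon)c_e$ for each edge $e$ that it uses. A set of tasks *fits* in the box if they all lie within it and have its anchor, and their demands, each rounded up to a multiple of $\delta_i$, sum to at most its size.

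We use two known results on DSA.

**Theorem 6** ([9, 12]) *Items with prescribed intervals, sizes at most $D$ and load at most $\Lambda$ can be packed within height $3\Lambda$. They can also be packed within height $\Lambda+C_0D^{1/7}\Lambda^{6/7}$, where $C_0$ is an absolute constant.*

Fix a constant $\eta\le K^{-4}/24$ that is sufficiently small with respect to $\varepsilon$ and $C_0$, and such that $1/\eta$ is an integer. A *stack* is a nonempty set of tasks with a common anchor and level, together with a size that is at least their total demand. Its interval is the union of their intervals.

**Lemma 6** *Let $X\subseteq S$ have load at most $s$ and $O(1)$ distinct levels. Then $X$ can be partitioned into stacks whose load is at most $(1+\eta)s$. Each stack has size $\Omega(s/\log^3N)$, and it is either a single task with size equal to its demand, or has size at most $\eta s$.*

*Proof* Split $X$ into classes by anchor and level. Each edge is used by tasks from at most $q=O(\log N)$ classes. Let $g=\lceil3q/\eta\rceil$ and $u=s/g^3$. Each task of demand greater than $u$ forms its own stack.

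The other tasks of a class have total demand at most $s$. Sort them by left end, and cut the list into at most $g$ groups of demand at most $2s/g$ each. Do the same by right end. Partition the intersection of each left group and each right group greedily into stacks of demand between $u$ and $2u$, and at most one stack of smaller demand. The latter gets size $u$, and the size of every other stack is its demand.

Consider an edge $e$ that is not to the right of the anchor; the other case is symmetric. The tasks that use $e$ form a prefix of the first list. So at most one left group contains both a task that uses $e$ and a task that does not. The class therefore gains at most $2s/g+g^2u=3s/g$ load on $e$, and it gains nothing if none of its tasks uses $e$. The total gain is at most $\eta s$. □

**Lemma 7** *There is a packing of boxes and an assignment of all tasks of $S$ to boxes of their own level, such that every box receives a nonempty set that fits in it. Each edge is used by $O(\log^4N)$ boxes of each level.*

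*Proof* Let $\Gamma=\lceil(6/\eta)\ln(2m(L+1))\rceil=O(\log N)$. For each integer $a$, split the range of heights $(2^a,2^{a+1}]$ into $\Gamma$ equal *bands*. For each band, of width $\beta$ say, choose $\kappa\in\{1,\dots,1/\eta\}$ uniformly and independently, and split the band into *rows* of width $r=\beta\eta^{2\kappa}$.

A task or spare belongs to the band and row that contain its top. Let $\beta$ and $r$ be their widths. A task $j$ is *deferred* if

1. $\eta r<d_j\le r/\eta$, or
2. $d_j\le\eta\beta$ and its bottom is below the lower boundary of its band.

A task that is not deferred is *tiny* if $d_j\le\eta r$, and *big* if $d_j>r/\eta$. The size of a spare exceeds $\eta\beta\ge r/\eta$, and we count spares as big.

*Few tasks are deferred.* Consider the tasks of level $i$ that use an edge $e$. Their total demand is at most $K^{i+3}$, and each satisfies the first condition for at most one value of $\kappa$. The bands contribute independently to the demand that is deferred in this way, and each contributes at most $2K^{i+3}/\Gamma$. By the Chernoff bound, this demand exceeds $2\eta K^{i+3}$ with probability at most $\exp(-\eta\Gamma/6)$. By a union bound we can fix the choices so that this happens for no $e$ and $i$.

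In each band at most one task on $e$ satisfies the second condition. These tasks add at most $2\eta K^{i+3}$. Hence the deferred tasks of level $i$ have load at most $4\eta K^{i+3}\le K^{i-1}/6$.

*A new packing.* Center each big item $o$ in the range $[(1+\varepsilon)h(o),(1+\varepsilon)t(o))$. Big items remain disjoint, and each big task forms its own stack.

Assign every deferred task to a spare of its level within which it lies. By Lemma 6 with $s=K^{i-1}/6$ and the first bound of Theorem 6, the tasks assigned to a spare can be packed inside it as stacks.

The tiny tasks of a row $(y,y+r]$ have load at most $s=(1+\eta)r$, and by Theorem 5(c) they have $O(1)$ levels. By Lemma 6 and the second bound of Theorem 6, they can be packed as stacks in the strip $[(1+\varepsilon)y,(1+\varepsilon)(y+r))$. Distinct rows have disjoint strips.

We check that such a stack avoids every big item $o$ with which it shares an edge. Some tiny task of the row uses this edge. If the vertical range of $o$ does not overlap the row, there is nothing to prove. Otherwise $o$ is above or below that task, so it extends into the row from one side by at most $r$. If $o$ belongs to the band of the row, its size exceeds $r/\eta$. If not, it belongs to a higher band, of width $\beta'$ say, and it crosses the lower boundary of that band. Then its size exceeds $\eta\beta'\ge r/\eta$. In both cases centering leaves margins of at least $\varepsilon r/(2\eta)\ge(1+\varepsilon)r$, so $o$ avoids the strip.

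On each edge the highest top has grown by a factor of at most $(1+\varepsilon)^2$.

*Rounding.* A task of level $i$ belongs to a row of width $\Omega(K^i/\log N)$. So every stack of level $i$ has size $\Omega(K^i/\log^4N)$, which is at least $(n+2)\delta_i/\varepsilon$ if $C$ is large. Multiply the bottom and top of each stack by $1+\varepsilon$, and round them inward to multiples of $\delta_i$. The size grows by at least $n\delta_i$. By Theorem 5(a) and (c), we obtain disjoint boxes in which the tasks fit. The last claim follows because boxes of level $i$ have size $\Omega(K^i/\log^4N)$ and top at most $K^{i+4}$. □

## 6 The Algorithm

The constructions of Sects. 4 and 5 are used only in the analysis. The algorithm searches directly for the boxes and the families $\mathcal H_i$. The role of the families is to prevent a task from being counted at two levels.

### 6.1 Plans

A *fence* is an interval together with a level in $\{0,\dots,L\}$. An *object* is a box or a fence. There are $N^{O(1)}$ possible objects. A *cell* is a pair $(e,i)\in E\times\{0,\dots,L\}$. An object with interval $I$ and level $\ell$ *occupies* the cells $(e,i)$ with $e\in I$ and $\ell-7\le i\le\ell$.

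A set of objects is *valid at* $(e,i)$ if its boxes that occupy this cell are pairwise disjoint, and each of its fences of level $i+1$ that contains $e$ is contained in one of its fences of level $i$. A *plan* is a set of objects that is valid at all cells.

The cell $(e,i)$ *owns* the input tasks with anchor $e$ that lie within a fence of level $i$ and within no fence of level $i+1$. Its *value* is the maximum weight of owned tasks that can be distributed among the boxes of level $i$ and anchor $e$ so that they fit. The value of a plan is the sum of the values of all cells.

Validity and value at a cell depend only on the objects that occupy it. If there are at most $k$ such objects, the value can be computed in time $N^{O(k)}$. To do so, scan the owned tasks while recording the space used in each box, which is one of $O(N^2)$ multiples of $\delta_i$.

**Lemma 8** *Every plan yields a $(\frac54+60\varepsilon)$-feasible solution whose weight is the value of the plan.*

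*Proof* Two intersecting boxes would have levels that differ by less than $7$, so they would occupy a common cell. Hence all boxes are disjoint. The fences are nested across levels, so each task is owned by at most one cell. It remains to place the tasks of each box on top of each other. □

Let $\mathcal G^*$ consist of the boxes from Lemma 7 and, as fences of level $i$, the inclusion-maximal members of $\mathcal H_i$. By Theorem 5(b), this is a plan of value at least $\mathrm{OPT}$. Define $\lambda(e)=\max\{0,\lfloor\log_Kc_e\rfloor-7\}$.

**Lemma 9** *The plan $\mathcal G^*$ has the following properties.*

(i) *An edge $e$ is used by $O(\log^4N)$ objects of each level, and by none of level greater than $\lambda(e)+11$.*

(ii) *An interval $T$ whose capacities are all at least $K^{\ell+1}$ is met by $O(\log^4N)$ objects of level $\ell$.*

*Proof* The spares of a level are disjoint, so by Theorem 5(c) each edge is in $O(1)$ fences of that level. Boxes are counted in Lemma 7. If an object of level $\ell$ uses $e$, then $K^{\ell-3}\le2c_e<K^{\lambda(e)+9}$. This proves (i).

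For (ii), let $Q$ consist of the ends of $T$ and the two sets given by Theorem 5(d) for levels $\ell$ and $\ell+1$. By (i), it suffices to count the objects that avoid $Q$, and these lie within $T$. No box of level $\ell$ is among them, since its tasks would lie within a member of $\mathcal H_{\ell+1}$. By maximality, a fence of level $\ell$ among them is a whole component of $T\setminus Q$, and there are $O(1)$ components. □

### 6.2 The Dynamic Program

We decompose the cells recursively. A *region* $(T,i)$ is the set of cells $T\times\{i,\dots,L\}$, where $T$ is an interval such that $\lambda\ge i$ on $T$ and $\lambda\le i$ on the edges adjacent to $T$. The root region is $(E,0)$. Each region is partitioned into a *separator* and at most two *children*:

- If $\lambda>i$ on all of $T$, the separator is $T\times\{i\}$ and the child is $(T,i+1)$.
- Otherwise let $e$ be the leftmost edge of $T$ with $\lambda(e)=i$. The separator is $\{e\}\times\{i,\dots,L\}$, and the children are $(T',i)$ for the components $T'$ of $T\setminus\{e\}$.

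The separators partition the cells, so the resulting tree has at most $m(L+1)$ regions. An object *crosses* a region if it occupies a cell inside it and a cell outside it. It is *relevant* to the region if it crosses the region or occupies a cell of its separator.

**Lemma 10** *There is a bound $k=O(\log^4N)$ such that at most $k$ objects of $\mathcal G^*$ are relevant to any region.*

*Proof* Let the region be $(T,i)$. Relevant objects have level at least $i$. Lemma 9(i) bounds the number of those that use an edge adjacent to $T$ or occupy a separator of the second kind.

Any other crossing object occupies a cell below level $i$, so its level is at most $i+6$. In this case $i\ge1$, so the capacities on $T$ are at least $K^{i+7}$, and Lemma 9(ii) applies.

An object that occupies a separator of the first kind has level at most $i+7$. In this case the capacities on $T$ are at least $K^{i+8}$, and Lemma 9(ii) applies again. □

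*Proof of Theorem 1* The table has an entry $\Pi(R,F)$ for each region $R$ and each set $F$ of at most $k$ objects that cross $R$. Write $G|_R$ for the members of a set $G$ that cross $R$. We compute, from the leaves up,

$$\Pi(R,F)=\max_G\Big\{\mathrm{val}_R(G)+\sum_{R'\text{ a child of }R}\Pi(R',G|_{R'})\Big\}.$$

Here $G$ ranges over the sets of at most $k$ objects relevant to $R$ that satisfy $G|_R=F$ and are valid at all cells of the separator of $R$. The term $\mathrm{val}_R(G)$ is the total value of these cells, and $\max\emptyset=-\infty$. The running time is $N^{O(k)}$.

By Lemma 10, the objects of $\mathcal G^*$ that are relevant to a region are an admissible choice there. So the entry of the root with $F=\emptyset$ is at least $\mathrm{OPT}$.

Conversely, follow the maximizing sets from this entry, and let $\mathcal G$ be their union. The cells of an object form a rectangle. Therefore the object occupies the separator of the smallest region that contains all its cells. The other regions to which it is relevant are those that it crosses, and together with that region they form a subtree. The recurrence forces the object to be chosen in all regions of this subtree or in none. Hence each cell was evaluated with exactly the objects of $\mathcal G$ that occupy it.

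It follows that $\mathcal G$ is a plan whose value is the root entry. Lemma 8 gives the required solution, after rescaling $\varepsilon$. □

## 7 Hardness

### 7.1 Encoding Formulas

Both reductions start from the following result of de Berg and Khosravi.

**Theorem 7** ([7]) *Satisfiability is NP-complete for formulas in which each clause has at most three literals, all positive or all negative, and which are given with a crossing-free drawing of the following kind. The variables are disjoint segments on a horizontal line. Positive clauses are horizontal segments above the line, and negative clauses are horizontal segments below it. Each clause is joined to its variables by vertical segments.*

Let the variables be $x_1,\dots,x_\nu$ from left to right, and let $q$ be the number of clauses. On each side of the line, number the clauses $1,2,\dots$ by non-decreasing distance from it, and let $r(C)$ be the number given to clause $C$. Let $r^+(x)$ and $r^-(x)$ be the largest numbers of a positive and of a negative clause that contains $x$, or $0$ if there is none. Since the drawing has no crossings, we have the following.

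**Observation 11** *Let $C$ be a positive clause with first variable $x_i$ and last variable $x_{i'}$, and let $i\le l\le i'$. Then $x_l$ is in $C$ if and only if $r^+(x_l)\ge r(C)$. The same holds for negative clauses and $r^-$.*

The path has a left slope of increasing capacities, then middle edges labeled $-q-1,\dots,q+1$, and then a right slope of decreasing capacities. Every task has a *ceiling* $b$ and a *reach* $z$. A *left* task runs from the edge of capacity $b$ on the left slope to the middle edge $z$. A *right* task runs from the middle edge $z$ to the edge of capacity $b$ on the right slope. Each slope has one edge for each ceiling in use, and the capacity of the middle edges is the largest ceiling.

Two tasks on the same side always share an edge. A left task of reach $z$ and a right task of reach $z'$ share an edge if and only if $z\ge z'$. We use the following reaches.

| Type of task | Left task | Right task |
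|---|---|---|
| clause $C$ | $r(C)$, if $C$ is positive | $-r(C)$, if $C$ is negative |
| plain | $-1$ | $1$ |
| long | $0$ | $0$ |
| short for $x$ | $-r^-(x)-1$ | $r^+(x)+1$ |

Tasks of the last three types are *wall tasks*. A positive clause task $C$ shares an edge with every wall task, except for the right tasks that are short for a variable $x$ with $r^+(x)\ge r(C)$. The symmetric statement holds for negative clauses.

Each reduction has a rational constant $\eta>0$. Let $G$ be the least even integer with $2^G>8q/\eta$. A clause $C$ whose first variable is $x_i$ gets demand

$$d_C=\eta\,2^{Gi}/q>2^{G(i-1)+3}. \tag{2}$$

All numbers below have polynomially many bits, and they can be scaled to integers.

### 7.2 The Threshold for SAP

*Proof of Theorem 2* Choose $\eta$ such that $\rho(1+\eta)<\frac54$. The wall has *slots* $k=1,\dots,G\nu+3$. Odd slots have left tasks and even slots have right tasks. A task of slot $k$ has ceiling $(1+\eta)2^{k+1}$ and demand $d_k$, where

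$$d_1=4,\qquad d_2=8,\qquad d_k=3\cdot2^{k-1}\quad(k\ge3).$$

Note that $d_k+d_{k-2}+d_{k-4}+\dots=2^{k+1}$.

The slots $Gl+1$ and $Gl+2$ belong to $x_l$. Each of them has two tasks, one long and one short for $x_l$. Every other slot has one plain task. A clause whose last variable is $x_{i'}$ has ceiling $(1+\eta)2^{Gi'+3}$. Long tasks have weight $\nu+2$, and all other tasks have weight $\nu+1$. Let

$$w^*=(\nu+1)(G\nu+3+q)+\nu .$$

Suppose that the formula is satisfiable. Select all plain tasks. For a true variable select the long left task and the short right task, and for a false variable do the opposite. Place each of these tasks with its top at its ceiling. Only consecutive slots overlap vertically. Their selected tasks share no edge, since they are not both long.

For $k\ge2$, the range $[(1+\eta)2^k,(1+4\eta)2^k)$ overlaps no wall task other than that of slot $k$, and these ranges are pairwise disjoint. For each clause choose a variable that satisfies it, and put the clause task in the range of the slot that holds this variable's selected short task. By (2) there is enough room, and the ceilings are respected. This solution is feasible and has weight $w^*$.

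Conversely, consider a $\rho$-feasible solution of weight at least $w^*$. A task of slot $k$ has top less than $\frac52\cdot2^k$ and demand at least $\frac32\cdot2^k$. So at most one task of the slot is selected, and its bottom is less than $2^k$. There are only $2\nu$ long tasks, so reaching $w^*$ requires all clause tasks and one task from every slot.

The task of slot $k$ is too large to be below a task of an earlier slot on its side. So its top is at least $2^{k+1}$. Thus it covers the range $[2^k,2^{k+1})$, and it overlaps the task of slot $k+1$ vertically. In particular, the two selected tasks of a variable are not both long. By the weight bound, exactly one of them is long. Set the variable to true if and only if its right task is short.

Let $C$ be a clause with first variable $x_i$ and last variable $x_{i'}$. By (2) and the ceiling of $C$, its top is in $(2^k,2^{k+1}]$ for some $k$ with $G(i-1)+3\le k\le Gi'+3$. The task of slot $k$ overlaps $C$ vertically, so it shares no edge with $C$. It is therefore a short task on the opposite side, for a variable $x_l$ with $i\le l\le i'$. By Observation 11, $x_l$ is in $C$, and it satisfies $C$. □

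### 7.3 Packing All Tasks

When all tasks must be packed, a truth value cannot be encoded by selection. We encode it by the order of three tasks instead.

*Proof of Theorem 4* Let $\eta=\frac1{250}$, so that $1.02(1+\eta)<\frac{41}{40}$. Write $\langle k,g\rangle=14(2^k-2)+g2^k$. For $k=1,\dots,G\nu+2$, *block* $k$ is the range from $\langle k,0\rangle$ to $\langle k,14\rangle=\langle k+1,0\rangle$.

Block $k$ has three left tasks, with demands $2\cdot2^k$, $4\cdot2^k$ and $8\cdot2^k$ and with ceiling $(1+\eta)\langle k,14\rangle$. To define the right tasks, sort the numbers $0$ and $\langle k,3\rangle,\langle k,7\rangle,\langle k,9\rangle$ for all $k$. For every two consecutive numbers $y<y'$ there is a right task with demand $y'-y$ and ceiling $(1+\eta)y'$.

In block $k=Gl$, the left task of demand $2\cdot2^k$ and the right task defined by $\langle k,3\rangle$ and $\langle k,7\rangle$ are short for $x_l$. All other wall tasks are plain. A clause whose last variable is $x_{i'}$ has ceiling $(1+\eta)\langle Gi',14\rangle$.

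Given the vertical order of the wall tasks on one side, the *nominal range* of a task is the range that it gets when they are stacked from height $0$ without gaps.

Suppose that the formula is satisfiable. Order the wall tasks on each side by ceiling. In the block of a true variable order the left tasks as $(4,2,8)$ from below, and in the block of a false variable as $(8,2,4)$. Place a task with nominal range $[y,y')$ so that its top is $(1+\eta)y'$. On its side, this leaves a gap of size $\eta(y'-y)$ that starts at $(1+\eta)y$.

In the block $k$ of a true variable, the left gap at $y=\langle k,4\rangle$ overlaps no wall task except the short right one. In the block of a false variable, the right gap at $y=\langle k,9\rangle$ overlaps no wall task except the short left one. Put each clause task in the gap of a variable that satisfies it. By (2), all tasks are packed feasibly.

Conversely, consider a $1.02$-feasible packing of all tasks. Let $o$ be a wall task with ceiling $(1+\eta)y'$. The wall tasks on its side whose ceilings are no larger have total demand $y'$ and tops below $\frac{41}{40}y'$. Each wall task on this side with a larger ceiling has demand greater than $y'/40$, so it is above all of them. Hence the wall tasks on each side are ordered by ceiling, and $o$ is less than $y'/40$ above its nominal range. If this range overlaps block $k$, then $y'\le\langle k+1,3\rangle<34\cdot2^k$, so the displacement of $o$ is less than $2^k$.

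Set a variable to false if and only if the left tasks of its block are in the order $(8,2,4)$. Let $C$ be a clause with first variable $x_i$ and last variable $x_{i'}$. Its top is below block $Gi'+2$, so some wall task on its side is above it. Let $y=\langle k,g\rangle$, with $0\le g<14$, be the nominal bottom of the lowest such task. Then $C$ is located in $[y,y+2^k)$. Using (2), we get $G(i-1)+3<k\le Gi'+1$.

The number $g$ is even if $C$ is positive and odd if $C$ is negative. The nominal boundaries on the opposite side have the other parity. So some wall task $o'$ on that side has a nominal range that contains $[y-2^k,y+2^k)$. Its actual range contains $[y,y+2^k)$, so it shares no edge with $C$. Hence $o'$ is short for a variable $x_l$, where $k=Gl$ and $i\le l\le i'$. By Observation 11, $x_l$ is in $C$.

If $C$ is positive, then $g\in\{4,6\}$. The order $(8,2,4)$ has nominal bottoms only at $g=0,8,10$, so $x_l$ is true.

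If $C$ is negative, then $g\in\{3,7,9\}$, and the nominal bottom of $o'$ is $\langle k,g-1\rangle$. For the smallest left task of a block this requires $g-1\in\{0,4,8,12\}$. So $g=9$, the order is $(8,2,4)$, and $x_l$ is false. In both cases $C$ is satisfied. □

## 8 Conclusion

We showed that the optimal weight of a SAP instance can be reached in quasi-polynomial time with any constant capacity augmentation above $\frac54$, and that reaching it is NP-hard below $\frac54$. We do not know whether the upper bound holds in polynomial time. All parameters in Theorem 5 are constants, and the logarithmic factors arise only in Sect. 5, so that is the step to improve.

For NON-UNIFORM DSA our bounds leave a gap between $1.02$ and $\frac54$. It would also be interesting to determine the threshold when capacities are polynomially bounded, since our reductions do not apply in that case.

## References

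1. Anagnostopoulos, A., Grandoni, F., Leonardi, S., Wiese, A.: A mazing $(2+\varepsilon)$-approximation for unsplittable flow on a path. In: 25th Annual ACM-SIAM Symposium on Discrete Algorithms, pp. 26–41 (2014)
2. Armbruster, A., Grandoni, F., Husić, E., Tinguely, A., Wiese, A.: On the approximability of unsplittable flow on a path with time windows. arXiv:2503.17802 (2025)
3. Bansal, N., Chakrabarti, A., Epstein, A., Schieber, B.: A quasi-PTAS for unsplittable flow on line graphs. In: 38th Annual ACM Symposium on Theory of Computing, pp. 721–729 (2006)
4. Bar-Noy, A., Bar-Yehuda, R., Freund, A., Naor, J., Schieber, B.: A unified approach to approximating resource allocation and scheduling. J. ACM **48**(5), 1069–1090 (2001)
5. Bar-Yehuda, R., Beder, M., Cohen, Y., Rawitz, D.: Resource allocation in bounded degree trees. Algorithmica **54**(1), 89–106 (2009)
6. Bar-Yehuda, R., Beder, M., Rawitz, D.: A constant factor approximation algorithm for the storage allocation problem. Algorithmica **77**, 1105–1127 (2017)
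7. de Berg, M., Khosravi, A.: Optimal binary space partitions for segments in the plane. Int. J. Comput. Geom. Appl. **22**(3), 187–205 (2012)
8. Bonsma, P.S., Schulz, J., Wiese, A.: A constant-factor approximation algorithm for unsplittable flow on paths. SIAM J. Comput. **43**(2), 767–799 (2014)
9. Buchsbaum, A.L., Karloff, H., Kenyon, C., Reingold, N., Thorup, M.: OPT versus LOAD in dynamic storage allocation. SIAM J. Comput. **33**(3), 632–646 (2004)
10. Chrobak, M., Kenyon-Mathieu, C.: Competitiveness via doubling. SIGACT News **37**(4), 115–126 (2006)
11. Garey, M.R., Johnson, D.S.: Computers and Intractability: A Guide to the Theory of NP-Completeness. W.H. Freeman, New York (1979)
12. Gergov, J.: Algorithms for compile-time memory optimization. In: 10th Annual ACM-SIAM Symposium on Discrete Algorithms, pp. 907–908 (1999)
13. Grandoni, F., Mömke, T., Wiese, A.: A PTAS for unsplittable flow on a path. In: 54th Annual ACM Symposium on Theory of Computing (2022)
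14. Kar, D., Khan, A., Wiese, A.: Approximation algorithms for Round-UFP and Round-SAP. In: 30th Annual European Symposium on Algorithms (2022). arXiv:2202.03492
15. Mömke, T., Wiese, A.: A $(2+\varepsilon)$-approximation algorithm for the storage allocation problem. In: 42nd International Colloquium on Automata, Languages, and Programming, vol. 9134 of LNCS, pp. 973–984 (2015)
16. Mömke, T., Wiese, A.: Breaking the barrier of 2 for the storage allocation problem. In: 47th International Colloquium on Automata, Languages, and Programming (2020). arXiv:1911.10871
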